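# A SHORT PROOF OF ROSS'S THEOREM ON ARBITRARY STATE DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

A controller repeatedly inspects a system and takes one of finitely many actions, each of which has a bounded cost and affects what happens next. The system might be a reservoir, its state the water level, and the choice whether to open a gate. The controller wants the smallest long-run average cost, preferably from a rule that looks only at the current state.

Ross showed in 1968 that such a rule exists if the discounted advantage of one starting state over another is bounded and continuous, uniformly in the discount factor. His proof finds the optimal cost last. It selects convergent subsequences of functions and of constants, and then shows that every selection gives the same constant.

This paper finds the optimal cost first, from one identity, which also gives an error bound. An optimal rule then follows from boundedness alone. Continuity and a choice of subsequence are needed only to obtain a continuous solution of the optimality equation. We also show that the finite-horizon version of the theorem in Ross's report is false as stated, and we prove a replacement.

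## 1. Introduction

The state space $\mathcal X$ is a Borel subset of a complete separable metric space, and the action set $\mathcal A$ is finite. Taking action $k$ in state $x$ costs $C(x,k)$, and the next state has law $P(\cdot\mid x,k)$ whatever the earlier history. Both are Borel in $x$, and $C$ is bounded. A policy $R$ chooses actions measurably, possibly at random and using the past. It is *stationary deterministic* if its action is a fixed function of the current state.

Let $X_t$ and $\Delta_t$ be the state and action at time $t$, and let $E$ denote expectation under $R$ with $X_0=x$. For $0<\beta<1$ put

$$\phi(x,R)=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}E\,C(X_t,\Delta_t),\qquad V_\beta(x)=\inf_R\sum_{t=0}^\infty\beta^tE\,C(X_t,\Delta_t).$$

Choose a reference state $0$ and set $f_\beta=V_\beta-V_\beta(0)$. For bounded Borel $u$ define

$$Tu(x)=\min_{k\in\mathcal A}\Big\{C(x,k)+\int u(y)\,dP(y\mid x,k)\Big\}.$$

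The optimality equation, for a constant $g$ and a function $f$, is

$$g+f=Tf.\tag{1}$$

The main result of Ross [10, Theorems 1 and 3] is the following.

> If $\{f_\beta\}$ is uniformly bounded and equicontinuous, then (1) has a bounded continuous solution and $(1-\beta)V_\beta(x)\to g$ for every $x$ as $\beta\to1$. For any bounded Borel solution, a policy that always attains the minimum in (1) is optimal and has average cost $g$.

We know of two established routes to this result. Ross applies Ascoli's theorem and extracts a further subsequence to obtain $g$. He then proves convergence by a sub-subsequence argument that rests on the uniqueness of $g$. The later route, due to Sennott [12] and Schäl [11] and designed for more general models, obtains an optimal policy from Fatou's lemma and a Tauberian inequality between Abel and Cesàro means. Ascoli's theorem is then added to reach (1), as in Feinberg and Liang [4, Theorem 3.2]. See [3] for refinements.

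Section 2 proves the whole statement from the definitions. It needs no Tauberian inequality, no extraction of constants and no comparison of subsequential limits. The only tools are the contraction principle, Fatou's lemma and, for continuity alone, a diagonal sequence. Section 3, which is not needed for that proof, treats the $n$-stage version [10, Theorem 2]. All references to Ross's theorem numbers are to the technical report.

## 2. Optimal Policies of Stationary Deterministic Type

The operator $T$ preserves bounded Borel functions, is monotone, and satisfies $T(u+c)=Tu+c$ for constants $c$. Hence $\|Tu-Tv\|\le\|u-v\|$ in the supremum norm. For a uniformly bounded sequence of Borel functions, Fatou's lemma applied to each of the finitely many actions gives

$$T(\liminf u_n)\le\liminf Tu_n\le\limsup Tu_n\le T(\limsup u_n).\tag{2}$$

Call a policy *$u$-greedy* if its action always attains the minimum defining $Tu(X_t)$. Taking the first minimizer, in a fixed ordering of $\mathcal A$, gives a stationary deterministic $u$-greedy policy. For every policy, conditioning on $(X_t,\Delta_t)$ gives

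$$E\,C(X_t,\Delta_t)\ \ge\ E\,Tu(X_t)-E\,u(X_{t+1}),\tag{3}$$

with equality if the policy is $u$-greedy.

For finite state spaces the next bounds go back to Odoni [9] and Hastings [8]. The proof is the telescoping argument that Ross took from Taylor [13].

**Lemma 1:** *Let $u$ be bounded and Borel. Then, for every $x$,*

$$\phi(x,R)\ge\inf(Tu-u)\ \text{ for every }R,\qquad \phi(x,R)\le\sup(Tu-u)\ \text{ for every $u$-greedy }R.$$

**Proof:** Summing (3) gives

$$\sum_{t<n}E\,C(X_t,\Delta_t)\ \ge\ \sum_{t<n}E\,(Tu-u)(X_t)+u(x)-E\,u(X_n),$$

with equality in the greedy case. Divide by $n$ and let $n\to\infty$. QED.

The case in which $Tu-u$ is constant is Ross's Theorem 1, due to Derman [2] for countable $\mathcal X$.

**Theorem 1:** *If a bounded Borel $f$ and a constant $g$ satisfy (1), then every $f$-greedy policy $R^*$ satisfies $\phi(x,R^*)=g=\min_R\phi(x,R)$ for all $x$.*

**Proof:** Take $u=f$ in Lemma 1. QED.

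We also use Blackwell's equation [1],

$$V_\beta=T(\beta V_\beta),$$

whose standard proof is short enough to include. The $\beta$-contraction $v\mapsto T(\beta v)$ has a bounded Borel fixed point $v$. Put $u=\beta v$ in (3), multiply by $\beta^t$ and sum over $t$. The right side telescopes to $v(x)$, and equality holds for a greedy policy. Thus $v=V_\beta$.

Parts (i) and (iii) of the next theorem contain Ross's Theorem 3. The lower limit in part (ii) is the device of [11, 12].

**Theorem 2:** *Suppose $|f_\beta(x)|\le M$ for all $x$ and $\beta$. Then $g=\inf_R\phi(x,R)$ does not depend on $x$, and*

*(i) $|(1-\beta)V_\beta(x)-g|\le2M(1-\beta)$ for all $x$ and $\beta$;*

*(ii) some stationary deterministic policy has average cost $g$ from every state;*

*(iii) if $\{f_\beta\}$ is also equicontinuous, then (1) holds with this $g$ and a bounded continuous $f$.*

**Proof:** Put $u_\beta=\beta f_\beta$. Adding a constant to $u$ does not change $Tu-u$, so Blackwell's equation says that

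$$Tu_\beta-u_\beta=(1-\beta)V_\beta.\tag{4}$$

By Lemma 1, all the numbers $\inf_R\phi(x,R)$ lie between the infimum and the supremum of $(1-\beta)V_\beta$. This interval has length at most $2M(1-\beta)$. Since $\beta$ is arbitrary, the numbers share one value $g$, and (i) holds.

Take any sequence $\beta_n\to1$, and let $\underline f$ and $\overline f$ be the pointwise lower and upper limits of $u_{\beta_n}$. The right side of (4) tends to $g$, so (2) reads

$$T\underline f\ \le\ g+\underline f\ \le\ g+\overline f\ \le\ T\overline f.\tag{5}$$

The first inequality and Lemma 1 show that an $\underline f$-greedy policy has average cost at most $g$. This proves (ii).

For (iii), choose $\beta_n$ by the diagonal method so that $\underline f=\overline f$ on a countable dense set. Between points $x$ and $y$, each of these functions changes by at most $\sup_\beta|f_\beta(x)-f_\beta(y)|$. Both are therefore continuous, so they agree everywhere, and (5) becomes (1). QED.

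Theorems 1 and 2 together prove the result stated in Section 1.

## 3. The $n$-Stage Problem

Let $g_n=T^n0$ be the optimal $n$-stage cost, and let $f_n=g_n-g_n(0)$. Theorem 2 of [10] asserts that, if $\{f_n\}$ is uniformly bounded and equicontinuous, then (1) has a bounded continuous solution and $g_{n+1}-g_n\to g$. However, the recursion links $f_n$ to $f_{n+1}$, and these need not have the same limit along a subsequence. Both conclusions can fail.

**Example:** Let $\mathcal X$ consist of $[0,1]$ and two isolated points $a,b$, and let $\mathcal A=\{0,1\}$.

- Under either action, $a$ moves to $b$ at cost $1$, and $b$ moves to $a$ at cost $-1$.
- On $[0,1]$, action $k$ costs $k$.
- From $x\in(0,1]$, action $0$ leads to $a$ and action $1$ leads to $b$.
- From $0$, either action leads to $a$ or $b$ with equal probabilities.

Then $g_1$ equals $1$ at $a$, $-1$ at $b$ and $0$ on $[0,1]$, while $g_2\equiv0$. So $f_n=g_n$ alternates between two bounded continuous functions, and the hypothesis holds. Yet $g_{n+1}(a)-g_n(a)=(-1)^n$.

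Moreover, (1) at $a$ and $b$ forces $g=0$ and $f(a)=1+f(b)$. It follows that

$$f(x)=\min\{f(a),1+f(b)\}=f(a)\quad(0<x\le1),\qquad f(0)=\frac{f(a)+f(b)}2=f(a)-\frac12.$$

Hence no solution is continuous.

A bounded Borel solution does exist, and equicontinuity is not needed to obtain it. For countable $\mathcal X$, the equivalence of (b) and (c) below is stated in [10, Corollary 2]. The necessity of (a) is due to Fernández-Gaucherand, Arapostathis and Marcus [6]. The step from a lower limit to a solution by monotone iteration is taken from Gaubert and Gunawardena [7, Lemma 3 and Theorem 9], who work in $\mathbb R^n$.

**Theorem 3:** *In the model of Section 1 the following are equivalent:*

*(a) $\{f_\beta\}$ is uniformly bounded;*

*(b) $\{f_n\}$ is uniformly bounded;*

*(c) (1) holds for some constant $g$ and bounded Borel $f$.*

*In that case $g_n-ng$ is bounded uniformly in $n$ and $x$.*

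**Proof:** We first show that each of (a) and (b) gives a constant $g$ and bounded Borel functions satisfying (5). For (a) this was done in Theorem 2.

Under (b), let $L_n=\inf g_n$ and $U_n=\sup g_n$. Iterating $T^n$ and $T^m$ gives $mL_n\le g_{mn}\le nU_m$ for all $m,n\ge1$. Thus $g=\sup_nL_n/n$ satisfies $L_n\le ng\le U_n$. As $U_n-L_n$ is bounded, the functions $u_n=g_n-ng$ are uniformly bounded. Since $Tu_n=g+u_{n+1}$, (2) gives (5) for their lower and upper limits.

Given (5), put $Su=Tu-g$ and $c=\|\overline f-\underline f\|$. Then $S\underline f\le\underline f$ and $S\overline f\ge\overline f$. The sequence $S^n\underline f$ therefore decreases, and

$$S^n\underline f\ \ge\ S^n(\overline f-c)\ \ge\ \overline f-c.$$

Its limit $f$ is bounded and Borel, and $Sf=f$ by (2). This proves (c).

Conversely, assume (c). Since $T^nf=f+ng$, we have $\|g_n-ng-f\|\le\|f\|$. This gives (b) and the final assertion. For $w=f+g/(1-\beta)$ we have $T(\beta w)-w=T(\beta f)-Tf$, whence

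$$\|V_\beta-w\|\le\beta\|V_\beta-w\|+(1-\beta)\|f\|.$$

So $\|V_\beta-w\|\le\|f\|$, which gives (a). QED.

**Corollary 1:** *Suppose that, for each $k$, $C(x,k)$ is continuous in $x$ and $P(\cdot\mid x,k)$ is continuous in $x$ in total variation. Then either (a) or (b) gives a bounded continuous solution of (1).*

**Proof:** Here $Tu$ is continuous for every bounded Borel $u$, and the solution in Theorem 3 equals $Tf-g$. QED.

This covers Taylor's conditions, used in [10, Theorem 5], without any check of equicontinuity.

## 4. Concluding Remarks

The individual devices of Section 2 are known. In addition to the sources already named, a finite-state analogue of Theorem 2(i) for a fixed policy appears in [14, Lemma 6]. The simplification comes from applying the telescoping argument to the approximate solutions (4), before any limit is taken. That one step replaces both Ross's extraction and identification of $g$ and the Tauberian step of the later route. It also gives a uniform rate of convergence.

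Compactness has not been removed entirely. The last paragraph of the proof of Theorem 2 is the pointwise part of the usual Ascoli argument. It serves only to make $f$ continuous, and the Example, with Theorem 3, shows that boundedness alone cannot ensure this. Theorem 1, Theorem 2(i)–(ii) and Theorem 3 use no topology. They hold on any measurable state space, with finitely many actions and bounded measurable costs. For conditions suited to infinite action sets see [3, 4, 5].
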